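# How Rich Can an Orthonormal Representation of a Random Graph Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for ranking the nodes of a graph embed node pairs through an *orthonormal representation*, and measure the richness of the embedding by its *transductive Rademacher complexity*. We ask which representation of the random graph $G(n,q)$ is the richest, and show that a partition into cliques is asymptotically optimal. Our main result is that, for fixed $q$ and with high probability, the largest squared Frobenius norm of the Gram matrix of an orthonormal representation is $(2+o(1))\,n\log_{1/q}n$. The order of this quantity follows from recent work. The sharp constant comes from a new multiscale compression scheme for Gram matrices. We deduce the exact asymptotics of the largest Rademacher complexity of Kronecker and pairwise difference embeddings. For Kronecker embeddings it is logarithmic, while the eigenvalue bound is of order $\sqrt n$. We also treat Gaussian utilities whose covariance is a graph kernel. For the most favourable kernel, reaching a small Kendall's tau loss $\varepsilon$ takes asymptotically $\chi(\bar G)\log_2(1/\varepsilon)$ active preferences, and $m$ random preferences give consistency exactly when $m/\chi(\bar G)\to\infty$.

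## 1 Introduction

**Table 1.** Results for $G(n,q)$, optimized over all orthonormal representations. Here $\omega=2\log_{1/q}n$, and $\kappa$ is the constant of Theorem 6.

| Quantity | Earlier bound | This paper (asymptotic value) |
|---|---|---|
| Squared Frobenius norm of the kernel | $O(n\log n)$ [5] | $n\omega$ |
| Rademacher complexity, Kron-Lab | $O(n^{1/2})$ [17] | $\kappa\omega$ |
| Rademacher complexity, PD-Lab | $O(n^{3/4})$ [17] | $\kappa\sqrt{2n\omega}$ |
| Active preferences for small loss $\varepsilon$ | $O(n\log(1/\varepsilon))$, ignoring the graph [10] | $(n/\omega)\log_2(1/\varepsilon)$, Gaussian utilities |

A learner who ranks $n$ items from pairwise preferences often has a graph recording which items are related. Saha, Shivanna and Bhattacharyya [17] use this graph through its orthonormal representations, which assign unit vectors to the nodes so that non-adjacent nodes are orthogonal. Their algorithm, Pref-Rank, turns such a representation into an embedding of node pairs and trains an SVM on it.

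A graph has many orthonormal representations. The guidance in [17] is to prefer those of high Rademacher complexity, and dense random graphs are a leading example there. We determine how high this complexity can be and exhibit a representation that attains it.

**Related Work.** El-Yaniv and Pechyony [8] introduced transductive Rademacher complexity and bounded it by matrix norms, including the Frobenius norm. It was applied to orthonormal representations in [18] for classification and in [17] for ranking. The bounds of [17] use the top eigenvalue of the kernel. This is at most the Lovász number $\vartheta(\bar G)$ [15], which has order $\sqrt n$ on dense random graphs [14]. Alon et al. [1], extending [12], showed that every orthonormal representation of such a graph has dimension $\Omega(n/\log n)$. A dimension bound does not control the Frobenius norm.

The closest result is due to Chen and Zhang [5, Lemma 2.6 and Theorem 3.1]. They show that a matrix of factorization norm at most one, supported on the edges of $G(n,q)$, has squared Frobenius norm $O(n\log n)$. For real matrices and $q=1/2$, their explicit bound is about $4099\,n\ln(2n)$. We show that for real symmetric matrices the coefficient can be taken to be $2/\ln2\approx2.89$, and that graph kernels attain it. Their theorem also covers complex and non-symmetric matrices, which ours does not. Combined with our reductions, it would give the orders of magnitude in the last column of Table 1. The leading constants need our Theorem 3.

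Our proof borrows several tools. Alon and Klartag [2] compress inner products at a single precision, optimally up to constants, and [5] sums a log-determinant potential over all precisions. We use that potential, known in online learning from [6], on a small sample of nodes only. We also use Novikoff's perceptron argument [16], a leave-one-out argument as in [9], and random thresholds in the spirit of [13].

**Problem Setting.** We fix $q\in(0,1)$, draw $G\sim G(n,q)$, and then optimize over all orthonormal representations of $G$. The representation may depend on $G$ in any way and may have any dimension.

**Our Contributions.**

- *A sharp energy inequality.* Every graph kernel has squared Frobenius norm at most $(1+o(1))n\omega$, and a clique partition attains this (Theorem 3, Corollary 4). The inequality also tolerates entries on non-edges.
- *Compression with the right constant.* Almost all large entries of a Gram matrix can be located, at every scale, at a weighted cost of about $\ln n$ per vector (Theorem 5).
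- *The richest embedding.* We find the largest Rademacher complexity in both embedding classes of [17] (Theorem 6).
- *Sample complexity.* For Gaussian utilities, the best kernel needs a number of preferences governed by $\chi(\bar G)$, which is far larger than $\vartheta(G)$ (Theorem 8, Corollary 9).

All proofs are in the appendix.

## 2 Preliminaries and Problem Statement

**Notations.** The graph is $G=([n],E)\sim G(n,q)$ with $q$ fixed, and $\chi(\bar G)$ is its clique cover number. We write $L=\ln n$, $N=\binom n2$ and $\omega=2\log_{1/q}n$. "With high probability" (w.h.p.) refers to $G$ as $n\to\infty$. The *energy* of a matrix is $\|B\|_F^2=\sum_{i,j}B_{ij}^2$. Let $\mathcal B_n$ be the set of real symmetric $n\times n$ matrices of factorization norm at most one. These are the symmetric matrices $B_{ij}=\langle u_i,v_j\rangle$ with all $\|u_i\|,\|v_j\|\le1$.

**Orthonormal Representations.** The Gram matrices of the orthonormal representations $(u_i)$ of $G$ form the set of graph kernels
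$$\mathcal K(G)=\{K\succeq0:\ K_{ii}=1,\ \ K_{ij}=0\text{ for distinct non-adjacent }i,j\}\subseteq\mathcal B_n .$$

**Pair Embeddings.** Following [17], a pair $i<j$ is embedded as $u_i\otimes u_j$ in Kron-Lab and as $u_i-u_j$ in PD-Lab. Pref-Rank labels each observed pair by its preference and minimizes $\frac12\|w\|^2$ plus $C$ times the total hinge loss. It then sorts the nodes by their predicted wins.

**The Clique Kernel.** Bollobás [4] proved that w.h.p. $\chi(\bar G)=(1+o(1))n/\omega$, and that w.h.p. every set of at least $n/L^2$ nodes contains a clique of a certain size $\omega'=(1-o(1))\omega$.

Split $[n]$ into $\lceil\sqrt L\rceil$ intervals of nearly equal length. From each interval remove cliques of size $\omega'$ for as long as possible, and make the remaining nodes singletons. There are $o(n/\omega)$ singletons and $(1+o(1))n/\omega$ parts in total. Give each part its own basis vector, shared by all its nodes. We call the resulting $K_\star\in\mathcal K(G)$ the *clique kernel*. Its energy is $(1-o(1))n\omega$.

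### 2.1 Problem Statement

Our first goal is to maximize the following quantity over Kron-Lab and over PD-Lab.

**Definition 1 (Transductive Rademacher Complexity [17]).** Fix $C>0$ and $p\in(0,1/2]$. Let $\gamma\in\mathbb R^N$ have independent entries equal to $1,-1,0$ with probabilities $p,p,1-2p$. A pair embedding with $N\times N$ Gram matrix $\tilde K$ has complexity
$$R(\tilde K)=\frac1N\,\mathbb E\sup_{\|\beta\|_\infty\le C}\beta^\top\tilde K\gamma=\frac CN\,\mathbb E\|\tilde K\gamma\|_1 .$$

Our second goal is to find how many preferences a kernel can save. The locality assumption of [17] asks that the utility vector $f$ have small $f^\top K^\dagger f$. We study its Bayesian counterpart.

**Definition 2 (Ranking with Gaussian Locality).** Let $f\sim\mathcal N(0,K)$, where $K\in\mathcal K(G)$ is known to the learner. The true ranking $\sigma^*$ sorts $f$ in decreasing order, with ties broken by index. The Kendall's tau loss $d_k(\sigma^*,\hat\sigma)$ is the fraction of pairs that the two rankings order differently. Let $m_\varepsilon(G)$ be the least $m$ such that, for some $K\in\mathcal K(G)$, some learner asking at most $m$ adaptively chosen preferences has $\mathbb E\,d_k\le\varepsilon$.

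## 3 Energy of Orthonormal Representations

**Theorem 3 (Sharp Energy Inequality).** *For every $q\in(0,1)$ and $\alpha>0$ there is $C_1>0$ such that the following holds for large $n$, with probability at least $1-e^{-n/2}$. Every $B\in\mathcal B_n$ satisfies*
$$\sum_{i<j,\ ij\in E}B_{ij}^2\ \le\ (1+\alpha)\,n\log_{1/q}n\ +\ C_1\sum_{i<j,\ ij\notin E}B_{ij}^2 .$$

For a graph kernel the last sum vanishes and the diagonal has energy $n$. Comparing with $K_\star$ gives our main conclusion.

**Corollary 4 (Maximum Energy).** *W.h.p., $\max_{K\in\mathcal K(G)}\|K\|_F^2=(1+o(1))\,n\omega$.*

**Remark 1.** If $P$ is an orthogonal projection of rank $r$, Cauchy–Schwarz gives $\sum_i\|Pu_i\|^2\le\sqrt r\,\|K\|_F$. So an $r$-dimensional subspace captures at most a $(1+o(1))\sqrt{r/\chi(\bar G)}$ fraction of the total squared length of any representation. Capturing a $1-o(1)$ fraction already takes $(1-o(1))\chi(\bar G)$ dimensions.

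### 3.1 Compressing a Gram Matrix at All Scales

A fixed set of $h$ pairs lies in $E$ with probability $q^h$. So if the positions of the large entries of a kernel have a short description, there cannot be many of them. The difficulty is to lose no constant factor when the energy is spread over many magnitudes.

Fix $\eta\in(0,1/20)$. Define scales $\delta_s=(1+\eta)^{-s}$ and $w_s=\delta_s^2-\delta_{s+1}^2$ for $0\le s\le S$, where $S$ is the first index with $\delta_S\le1/n$. For a graph $H$ on $[n]$, let $\mathrm{err}_s(H)$ count the pairs $i<j$ of two kinds:

- pairs in $H$ with $|B_{ij}|\le\delta_s$;
- pairs outside $H$ with $|B_{ij}|>(1+11\eta)\delta_s$.

**Theorem 5 (Multiscale Compression).** *Fix $\eta$ as above and $A>0$. There are a random variable $\xi$ and probability distributions $Q_0^\xi,\dots,Q_S^\xi$ on graphs on $[n]$ with the following property. For every $B\in\mathcal B_n$ with $\|B\|_F^2\le AnL$, there are graphs $H_s=H_s(B,\xi)$ such that*
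$$\mathbb E_\xi\sum_s\delta_s^2\,\mathrm{err}_s(H_s)=O(nL^{1/2}),\tag{1}$$
$$\mathbb E_\xi\sum_s w_s\ln\frac1{Q_s^\xi(H_s)}\le\frac{1+\eta}{(1-4\eta)^2}\,nL+O(nL^{5/6}).\tag{2}$$
*The implied constants depend only on $\eta$ and $A$.*

The scheme describes only a random $o(1)$ fraction of the rows explicitly, using one perceptron per column. An entry of size $\delta$ that the perceptron fails to anticipate costs $\ln n$. It also uses up about $\delta^2$ of that column's unit budget, which explains the main term of (2). Two further layers of perceptrons extend the sampled rows to the whole matrix, and their steps can be communicated at lower-order cost.

## 4 Choice of the Richest Embedding

**Theorem 6 (Largest Rademacher Complexity).** *Fix $C$ and $p$, and let $\kappa=2C\sqrt{p/\pi}$. W.h.p.,*
$$\max_{\text{Kron-Lab}}R(\tilde K)=(1+o(1))\,\kappa\,\omega,\qquad\max_{\text{PD-Lab}}R(\tilde K)=(1+o(1))\,\kappa\sqrt{2n\omega}.$$
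*The clique kernel attains both values asymptotically.*

**Remark 2.** The LS-labelling used in [17] has kernel $I+A_G/\tau$, where $A_G$ is the adjacency matrix and $\tau\ge|\lambda_{\min}(A_G)|$. The semicircle law gives $\tau=\Omega(\sqrt n)$ w.h.p., so this kernel has energy $O(n)$. By the proof of Theorem 6, its Kronecker embedding has $R=O(1)$. The entry $\Theta(\sqrt n)$ for $G(n,1/2)$ in Table 2 of [17] is therefore the order of the eigenvalue bound only. No Kronecker embedding has complexity of that order.

## 5 Sample Complexity for Ranking a Random Graph

Low energy forces many preferences, whatever the graph.

**Lemma 7.** *Let $D=D(n)$ satisfy $D\to\infty$ and $D=o(n)$. For every $\beta\in(0,1/4)$ there are $\varepsilon_0,C_2>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0)$ and all large $n$. Let $f\sim\mathcal N(0,K)$, where $K$ has unit diagonal and $\|K\|_F^2\le n^2/D$. Then any learner with $m$ adaptive preferences and $\mathbb E\,d_k\le\varepsilon$ has*
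$$m\ \ge\ \Big(\frac{1-2\beta}{1+\beta}\Big)^2D\log_2\frac1\varepsilon-C_2D .$$

By Corollary 4, we may take $D$ close to $\chi(\bar G)$ for all kernels at once. The clique kernel matches the resulting bound.

**Theorem 8 (Active Preferences).** *For every $\alpha>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, w.h.p.*
$$1-\alpha\ \le\ \frac{m_\varepsilon(G)}{\chi(\bar G)\log_2(1/\varepsilon)}\ \le\ 1+\alpha .$$

**Corollary 9 (Consistency from Random Preferences).** *In the model of Definition 2, suppose $m$ uniformly random pairs are observed.*

*(a) If $m\omega/n\to\infty$ and $K=K_\star$, then w.h.p. Pref-Rank with the PD-Lab embedding of $K_\star$ and $C=n^3$ has $\mathbb E\,d_k=o(1)$.*

*(b) If $m=O(n/\omega)$, there is $\varepsilon>0$ such that w.h.p. every learner has $\mathbb E\,d_k>\varepsilon$ for every $K\in\mathcal K(G)$.*

**Remark 3.** The kernel in Definition 2 is fixed before the utilities are drawn. The lower bounds do not apply to an embedding chosen with knowledge of the ranking.

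## 6 Conclusion and Future Works

On a dense random graph, orthonormal representations can have a top eigenvalue far above the clique number. We showed that they still gain nothing to first order over clique partitions in energy, in Rademacher complexity, or in the number of active preferences needed at small loss.

Our results assume that $q$ is fixed, and other densities remain to be treated. Theorem 6 also leaves open the representations of the strong product $G\boxtimes G$ that are not Kronecker products. Finally, we know no efficient way to find $K_\star$. Greedy cliques reach half of its energy, and it would be interesting to know whether a polynomial-time algorithm can do better.

## References

1. N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873.
2. N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. arXiv:1610.00239.
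3. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
4. B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 1988.
5. Z. Chen, X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000.
6. P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
7. P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.
8. R. El-Yaniv, D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 2009.
9. B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
10. J. Giesen, E. Schuberth, M. Stojaković. Approximate sorting. *LATIN*, 2006.
11. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
12. A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. arXiv:1607.04842.
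13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
14. F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 1982.
15. L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.
16. A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
17. A. Saha, R. Shivanna, C. Bhattacharyya. How many pairwise preferences do we need to rank a graph consistently? arXiv:1811.02161.
18. R. Shivanna, C. Bhattacharyya. Learning on graphs using orthonormal representation is statistically consistent. *NIPS*, 2014.

## A Appendix for Section 3

Implied constants here may depend on $\eta$, $A$ and $q$, and $n$ is large. Anything that occurs at scale $s$ is given *weight* $\delta_s^2$. Summing a geometric series and a telescoping series gives
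$$\sum_{s:\,\delta_s\le z}\delta_s^2=O(z^2)\quad(z\ge0),\qquad\frac{z^2}{(1+\eta)^2}-\frac1{n^2}\le\sum_{s:\,\delta_s<z}w_s\le z^2\quad(0\le z\le1).\tag{3}$$

### A.1 Proof of Theorem 5

Set $\rho=L^{-1/2}$, $k=\lceil L^{1/6}\rceil$ and $b=n^{1/k}$.

**Perceptron steps.** Let $t$ be a target vector with $\|t\|\le1$, and let $x$ be an iterate. Suppose $\|a\|^2\le\Gamma$ and $\sigma\langle a,t-x\rangle\ge g>0$ for a sign $\sigma$. A *step along $a$ with gap $g$* replaces $x$ by $x'=x+\sigma ga/\Gamma$. Expanding the square gives
$$\|t-x'\|^2\le\|t-x\|^2-g^2/\Gamma .\tag{4}$$
Every iterate below starts at $0$. Hence it always has norm at most $2$, and the values $g^2/\Gamma$ of its steps sum to at most $1$.

**Subsampled runs.** Fix a target $t$. For each *position* $(s,i)\in\{0,\dots,S\}\times[n]$, fix a vector $a_{s,i}$ of norm at most $2$ and a closed interval $J_{s,i}$. Call the position *valid* if $\langle a_{s,i},t\rangle\in J_{s,i}$.

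Let a sample $T$ contain each $i\in[n]$ independently with probability $\rho$. Independently, draw independent thresholds $\theta_{s,i}\in\{0,\dots,k\}$ with $\Pr(\theta_{s,i}\le l)=b^{l-k}$ for $0\le l\le k$.

A *run* visits the positions in lexicographic order. On arriving at $(s,i)$ with iterate $x$, it computes
$$\Delta_{s,i}=\frac{\operatorname{dist}(\langle a_{s,i},x\rangle,J_{s,i})}{\eta\delta_s}.$$
If the position is valid, $i\in T$ and $\Delta_{s,i}>1+\theta_{s,i}/k$, the run steps along $a_{s,i}$ towards $J_{s,i}$, with gap $\eta\delta_s$ and $\Gamma=4$. Validity ensures that (4) applies.

**Lemma 10.** *In a run:*

*(i) the steps have total weight at most $4/\eta^2$;*

*(ii) the valid positions with $\Delta_{s,i}>2$, sampled or not, have expected total weight $O(1/\rho)$;*

*(iii) the valid positions with $i\in T$ and $\Delta_{s,i}>1+(\theta_{s,i}-1)/k$ have expected total weight $O(b)$.*

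*Proof.* Part (i) follows from (4).

For (ii), let $s(i)$ be the first scale at which the run with sample $T\cup\{i\}$ steps at index $i$. If there is none, put $s(i)=\infty$ and $\delta_\infty=0$. The runs with samples $T\cup\{i\}$ and $T\setminus\{i\}$ coincide until this step. A valid sampled position with $\Delta>2$ always causes a step. So in both runs, every valid position $(s,i)$ with $\Delta_{s,i}>2$ has $s\ge s(i)$. By (3), these positions have weight $O(\delta_{s(i)}^2)$.

The variable $s(i)$ is independent of the event $i\in T$. Therefore, by (i),
$$\rho\sum_i\mathbb E\,\delta_{s(i)}^2=\mathbb E\sum_{i\in T}\delta_{s(i)}^2\le4/\eta^2 ,$$
which proves (ii).

For (iii), note that every real $z$ satisfies
$$\Pr(\theta_{s,i}<z+1)\le b\Pr(\theta_{s,i}<z)+b^{-k}.$$
Condition on $T$ and the earlier thresholds, which determine $\Delta_{s,i}$, and take $z=k(\Delta_{s,i}-1)$. At a valid sampled position, $\theta_{s,i}<z$ is exactly the event of a step. So the expected weight in (iii) is at most $4b/\eta^2+nb^{-k}\sum_s\delta_s^2=O(b)$. ∎

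**The protocol.** We describe an encoder who knows $B$ and a decoder who does not. They share $\xi$, which consists of two independent samples $T_1,T_2$ of rate $\rho$ and independent thresholds for $2n$ runs. From now on, $T=T_1\cup T_2$.

Each symbol sent has a probability, specified below and determined by the decoder's state. Its *price* is minus the logarithm of this probability. The scales are processed in the order $s=0,\dots,S$, and the decoder outputs $H_s$ after scale $s$.

Let $Q_s^\xi$ be the law of this output when the symbols are instead drawn at random with the specified probabilities. If random symbols lead to an inconsistent state, the output is the empty graph. This law does not depend on $B$.

Let $P_s$ be the total price of the true symbols at scale $s$. Then $\ln(1/Q_s^\xi(H_s))\le P_0+\dots+P_s$. Since $\sum_{s'\ge s}w_{s'}\le\delta_s^2$, it follows that
$$\sum_sw_s\ln\frac1{Q_s^\xi(H_s)}\le\sum_s\delta_s^2P_s .\tag{5}$$
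We call the right-hand side the *weighted price*.

Fix a factorization $B_{ij}=\langle u_i,v_j\rangle$ with vectors of norm at most one. With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, put
$$a_i=(u_i,\sqrt\eta\,e_i),\qquad\bar u_i=(u_i,0),\qquad\bar v_j=(v_j,0).$$
Then $\|a_i\|^2\le1+\eta$ and $\langle a_i,\bar v_j\rangle=B_{ij}$. Call a vector *known* if it is a linear combination of $(a_i)_{i\in T}$ whose coefficients the decoder knows exactly.

The points $\pm\delta_s$ and $\pm(1+11\eta)\delta_s$ cut the real line into five closed intervals. The *label* $I^s_{ij}$ is the one containing $B_{ij}$, taking the one nearer to zero in a tie. It is *central* if $|B_{ij}|\le\delta_s$. By symmetry, $I^s_{ij}=I^s_{ji}$.

Each scale consists of three passes, which share the following subroutine. All states carry over from one scale to the next.

**Estimating inner products.** The Gram matrix $M$ of $(a_i)_{i\in T}$ lies in the compact convex set $\{X:X\succeq\eta I,\ X_{ii}\le2\}$. On this set $\ln\det$ varies by at most $|T|\ln(2/\eta)$. The decoder maintains a subset $\mathcal C\ni M$, initially the whole set, and the maximizer $X$ of $\ln\det$ on $\mathcal C$.

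Let $\mu=\eta\delta_s/(16k)$. To estimate $c^\top Mc$ for a coefficient vector $c$, the encoder sends

- *high* if $c^\top Mc>(1+\mu)c^\top Xc$,
- *low* if $c^\top Mc<(1-\mu)c^\top Xc$,
- *stop* otherwise.

The probabilities are $n^{-2}/2$, $n^{-2}/2$ and $1-n^{-2}$. The first two symbols are *corrections*. After a correction, the decoder intersects $\mathcal C$ with the corresponding closed halfspace, recomputes $X$ and asks again.

Let $X'$ be the maximizer after a correction, and let $\nu_l$ be the eigenvalues of $X^{-1}X'$. Optimality of $X$ gives $\sum_l(\nu_l-1)=\operatorname{tr}X^{-1}(X'-X)\le0$. The new constraint forces $|\nu_l-1|\ge\mu$ for some $l$. Hence
$$\ln\det X-\ln\det X'\ge\sum_l(\nu_l-1-\ln\nu_l)\ge\mu^2/4 .$$
So all corrections together have weight $O(k^2|T|)$.

At *stop* we have $|c^\top Xc-c^\top Mc|\le2\mu\,c^\top Mc$. For known $x,x'$ of norm at most $2$, apply this to $x+x'$ and $x-x'$. Polarization then gives $\langle x,x'\rangle$ to within
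$$8\mu=\eta\delta_s/(2k).\tag{6}$$

The passes request at most $3n^2$ inner products per scale, so the *stop* symbols have weighted price $O(1)$. Each correction has price $O(L)$. The expected weighted price of the subroutine is therefore $O(Lk^2\rho n)=O(nL^{5/6})$.

**Pass 1: the labels of the sampled rows.** Each node $j$ has a known iterate $r_j$ with target $\bar v_j$. Steps in this pass use $\Gamma=1+\eta$. For each $(i,j)\in T\times[n]$ in turn, the decoder obtains an estimate $z$ of $\langle a_i,r_j\rangle$. By (6), its error is at most $\eta\delta_s$.

*Case 1: $|z|>3\eta\delta_s$.* The encoder sends $I^s_{ij}$ and a bit saying whether $|B_{ij}|\le\eta\delta_s$. Each of the ten combinations has probability $1/10$. If the bit is set, then $-\operatorname{sign}(z)\langle a_i,\bar v_j-r_j\rangle\ge\eta\delta_s$, and $r_j$ steps along $a_i$ with gap $\eta\delta_s$.

*Case 2: $|z|\le3\eta\delta_s$.* The encoder sends $I^s_{ij}$. The central label has probability $1-1/n$, and each other label has probability $1/(4n)$. Call a non-central label a *surprise*. At a surprise, $|B_{ij}|>\delta_s$ and $|\langle a_i,r_j\rangle|\le4\eta\delta_s$. Then $r_j$ steps along $a_i$ with gap $(1-4\eta)\delta_s$ and the sign of $B_{ij}$.

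In both cases the decoder knows the sign and size of the step, so $r_j$ stays known.

By (4), the surprises have total weight at most $n(1+\eta)/(1-4\eta)^2$, and each has price $L+\ln4$. The central labels in Case 2 have price at most $2/n$ each, so their weighted price is $O(n)$.

The occurrences of Case 1 that cause a step have weight $O(n)$, again by (4). The others have $|B_{ij}|>\eta\delta_s$, so by (3) their weight is $O(\sum_{i\in T}\sum_jB_{ij}^2)$. This has expectation $O(\rho nL)$. Altogether, the expected weighted price of Pass 1 is at most
$$\frac{1+\eta}{(1-4\eta)^2}\,nL+O(nL^{1/2}).\tag{7}$$

**Pass 2: one run per column.** For each $j$, use a run with target $\bar v_j$ and sample $T_1$. Its position $(s,i)$ carries the vector $a_i$ and the interval $I^s_{ij}$, so every position is valid. Let $x^s_{ij}$ be its iterate on arrival at $(s,i)$.

**Pass 3: one run per row.** For each $i\notin T_1$, use a run with target $\bar u_i$ and sample $T_2$. Its position $(s,j)$ carries the vector $x^s_{ij}$ and the interval $I^s_{ij}+[-2\eta\delta_s,2\eta\delta_s]$. Let $y^s_{ij}$ be its iterate on arrival at $(s,j)$.

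The runs of Passes 2 and 3 are defined with exact inner products, so they do not depend on the decoder's estimates. The vectors and intervals of Pass 3 depend on $\xi$ only through $T_1$ and the thresholds of Pass 2. Conditioning on these, Lemma 10 applies to Pass 3 as well.

For $i\notin T_1$, the vector $x^s_{ij}$ has no $e_i$ component, so $\langle x^s_{ij},\bar u_i\rangle=\langle x^s_{ij},a_i\rangle$. Thus a position of Pass 3 is invalid exactly when the corresponding position of Pass 2 has $\Delta>2$. Call a position of Pass 3 *bad* if it is invalid or has $\Delta>2$. Applying Lemma 10(ii) to both passes gives
$$\mathbb E[\text{total weight of bad positions}]=O(n/\rho)=O(nL^{1/2}).\tag{8}$$

**How the decoder follows the runs.** Suppose all iterates so far are known, and a run arrives at a position whose index is in its sample. The position's vector is then known. Its interval is available from Pass 1, using $I^s_{ij}=I^s_{ji}$ in Pass 3. By (6), the decoder obtains $\hat\Delta$ with $|\hat\Delta-\Delta|\le1/(2k)$.

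The decoder *flags* the position if $\hat\Delta>1+(\theta-\frac12)/k$. Every step is flagged, and every flagged position has $\Delta>1+(\theta-1)/k$. At a flagged position the encoder sends *step*, with probability $1/b$, or *no step*, with probability $1-1/b$.

At a step we have $\Delta>1$, so the estimate lies on the same side of the interval as the true inner product. The decoder therefore knows the sign of the step, and the new iterate is known.

By Lemma 10(i), the *step* symbols have weighted price $O(n\ln b)=O(nL^{5/6})$. By Lemma 10(iii) and (8), the flagged positions have expected weight $O(nb+n/\rho)$. Each *no step* has price at most $2/b$, and $b\ge1/\rho$, so these symbols contribute $O(n)$. Adding these terms, the subroutine and (7), and using (5), proves (2).

**The output.** Consider a pair $i<j$. If $i\in T_1$, put it in $H_s$ when its label is not central. This creates no error.

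If $i\notin T_1$, the decoder estimates $\langle x^s_{ij},y^s_{ij}\rangle$. It puts the pair in $H_s$ when the estimate exceeds $(1+5\eta)\delta_s$ in absolute value. Unless the position is bad, the estimate is within $5\eta\delta_s$ of $I^s_{ij}$. In that case the pair is excluded if $|B_{ij}|\le\delta_s$, and included if $|B_{ij}|>(1+11\eta)\delta_s$. So every error comes from a bad position, and (8) proves (1). ∎

### A.2 Proof of Theorem 3

Put $A=1+4(1+\alpha)/\ln(1/q)$. Take $\eta$ small enough that $\lambda=\ln((1-\eta)/q)>0$. For a graph $H$ on $[n]$, define
$$\psi(H)=\sum_{e\in H}\ln\Big(\eta+\frac{1-\eta}q\,\mathbf 1\{e\in E\}\Big)\ \ge\ \lambda\,|H\cap E|-|H\setminus E|\ln\frac1\eta .$$
For fixed $H$ we have $\mathbb E_G\,e^{\psi(H)}=1$. By Markov's inequality, with probability at least $1-(S+1)e^{-n}\ge1-e^{-n/2}$,
$$\mathbb E_\xi\sum_HQ_s^\xi(H)\,e^{\psi(H)}\le e^n\qquad\text{for all }s .$$
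This event does not involve $B$. Fix a graph $G$ for which it holds.

Let $B\in\mathcal B_n$ have $\|B\|_F^2\le AnL$. Keeping only the term $H=H_s(B,\xi)$ and applying Jensen's inequality gives
$$\mathbb E_\xi\,\psi(H_s)\le n+\mathbb E_\xi\ln\frac1{Q_s^\xi(H_s)}.\tag{9}$$

Let $W_1$ and $W_0$ be the sums of $B_{ij}^2$ over edges and non-edges $i<j$, respectively. The definition of $\mathrm{err}_s$ and (3) give
$$\sum_sw_s|H_s\cap E|\ge\frac{W_1}{(1+\eta)^2(1+11\eta)^2}-1-\sum_s\delta_s^2\,\mathrm{err}_s(H_s),$$
$$\sum_sw_s|H_s\setminus E|\le W_0+\sum_s\delta_s^2\,\mathrm{err}_s(H_s).$$
Multiply (9) by $w_s$, sum over $s$, and use Theorem 5. This yields
$$\frac{\lambda W_1}{(1+\eta)^2(1+11\eta)^2}\le\frac{1+\eta}{(1-4\eta)^2}\,nL+W_0\ln\frac1\eta+O(nL^{5/6}).$$
Write $\Lambda=n\log_{1/q}n$, and choose $\eta$ small in terms of $q$ and $\alpha$. For some $C_0\ge1$ and all large $n$, we obtain
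$$W_1\le(1+\alpha/2)\Lambda+C_0W_0 .\tag{10}$$

It remains to remove the assumption on $\|B\|_F$. Put $C_1=2C_0(1+\alpha)/\alpha$, and suppose some $B\in\mathcal B_n$ violates the theorem. Then $W_1>(1+\alpha)\Lambda$ and $W_0<W_1/C_1$.

Scale $B$ down until $W_1=(1+\alpha)\Lambda$. The scaled matrix is still in $\mathcal B_n$. It satisfies $\|B\|_F^2\le n+4W_1\le AnL$ and $C_0W_0<\alpha\Lambda/2$. This contradicts (10). ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 6

We use the mean central limit theorem [11]. If $X_l$ are independent and centred with total variance $v>0$, then $\sum_lX_l$ is within $L^1$-Wasserstein distance $\sum_l\mathbb E|X_l|^3/v$ of $\mathcal N(0,v)$. Taking $X_l=z_l\gamma_l$ gives
$$\mathbb E|z^\top\gamma|=2\sqrt{p/\pi}\,\|z\|_2+O(\|z\|_\infty).$$
In both embedding classes the entries of $\tilde K$ are at most $4$ in absolute value. Writing $\tilde K_e$ for the row of a pair $e$, we get
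$$R(\tilde K)=\frac\kappa N\sum_e\|\tilde K_e\|_2+O(1)\le\frac{\kappa\|\tilde K\|_F}{\sqrt N}+O(1).\tag{11}$$

*Upper bounds.* For Kron-Lab,
$$\|\tilde K\|_F^2=\sum_{i<j,\ i'<j'}K_{ii'}^2K_{jj'}^2\le\tfrac12\|K\|_F^4,$$
because the terms with $i>j$ and $i'>j'$ have the same sum. For PD-Lab, $\tilde K=Z^\top KZ$, where $Z$ has columns $e_i-e_j$. Since $ZZ^\top=nI-\mathbf 1\mathbf 1^\top$, we have $\|\tilde K\|_F\le n\|K\|_F$. Both upper bounds now follow from (11) and Corollary 4.

*Lower bounds.* Take $K=K_\star$. For all but $o(N)$ pairs $i<j$, the two nodes lie in cliques $V_i,V_j$ of size $\omega'$ taken from different intervals. Every $(i',j')\in V_i\times V_j$ then has $i'<j'$.

The Kron-Lab row of such a pair has $\omega'^2$ entries equal to one, so its norm is $\omega'$. Its PD-Lab row is $Z^\top(\mathbf 1_{V_i}-\mathbf 1_{V_j})$, which has squared norm $2n\omega'$. The equality in (11) completes the proof. ∎

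## C Appendix for Section 5

### C.1 Proof of Lemma 7

By fixing its random choices, we may assume that the learner is deterministic. It then has at most $2^m$ possible outputs $\hat\sigma$.

**Step 1. The ranking locates most utilities.** Let $F_n$ be the empirical distribution function of $f_1,\dots,f_n$, and let $\Phi$ be the standard normal distribution function. By Gebelein's inequality, a function of $f_i$ and a function of $f_j$ have correlation at most $|K_{ij}|$ in absolute value. So for every $z$,
$$\operatorname{Var}F_n(z)\le n^{-2}\sum_{i,j}|K_{ij}|\le\|K\|_F/n\le D^{-1/2}.$$
Chebyshev's inequality on a finite grid, together with monotonicity, gives $\mathbb E\sup_z|F_n(z)-\Phi(z)|\to0$, uniformly in $K$.

The number $1-\sigma^*(i)/n$ lies between $F_n(f_i^-)$ and $F_n(f_i)$. The Diaconis–Graham inequality [7] gives $\sum_i|\sigma^*(i)-\hat\sigma(i)|\le2Nd_k$. Define $\hat f_i=\Phi^{-1}(1-\hat\sigma(i)/(n+1))$. For large $n$, these facts imply
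$$\mathbb E\,\frac1n\sum_i|\Phi(\hat f_i)-\Phi(f_i)|\le2\varepsilon .$$

Each $\Phi(f_i)$ is uniform on $(0,1)$, and $\Phi^{-1}$ is Lipschitz on compact subintervals. By Markov's inequality, there is therefore $c=c(\beta)$ with the following property for all small $\varepsilon$. Put $h=c\varepsilon$, and call $i$ *accurate* if $|\hat f_i-f_i|\le h$. Then the expected fraction of inaccurate nodes is at most $\beta^2/4$. We take $\varepsilon_0$ small enough that also $h^2\le\beta$.

**Step 2. Passing to few nodes.** Let $T$ be a uniformly random set of $t=\lceil D/\beta\rceil$ nodes, and let $K_T$ be the corresponding principal submatrix. Then
$$\mathbb E\|K_T\|_F^2\le t+t^2/D\le(1+\beta)t^2/D .$$
By Markov's inequality, $\|K_T\|_F^2\le(1+\beta)^2t^2/D$ with probability at least $\beta/(1+\beta)>\beta/2$. Also, the conditional expected fraction of inaccurate nodes in $T$ exceeds $\beta/2$ with probability at most $\beta/2$.

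So we can fix a set $T$ for which the norm bound holds and this expected fraction is at most $\beta/2$. With probability at least $1/2$ over $f$, it contains at least $(1-\beta)t$ accurate nodes.

**Step 3. A small-ball bound.** Fix $T'\subseteq T$ with $|T'|\ge(1-\beta)t$. The eigenvalues of $K_{T'}$ that exceed $\beta$ sum to at least $(1-2\beta)t$. By Cauchy–Schwarz, their number is at least
$$r=\Big(\frac{1-2\beta}{1+\beta}\Big)^2D .$$
For any fixed vector $z$, a Gaussian integral gives
$$\Pr\big(\|f_{T'}-z\|^2\le th^2\big)\le e^{t/2}\,\mathbb E\,e^{-\|f_{T'}-z\|^2/(2h^2)}\le\frac{e^{t/2}}{\det(I+K_{T'}/h^2)^{1/2}}\le e^{t/2}\Big(\frac h{\sqrt\beta}\Big)^r .$$
A union bound over the learner's outputs and the sets $T'$ yields
$$\tfrac12\le2^m\,2^t\,e^{t/2}\,(c\varepsilon/\sqrt\beta)^r .$$
Taking logarithms gives $m\ge r\log_2(1/\varepsilon)-C_2D$, with $C_2$ depending only on $\beta$. ∎

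### C.2 Proof of Theorem 8

*Lower bound.* Take $D=(1-\beta)n/\omega$. By Corollary 4, w.h.p. every $K\in\mathcal K(G)$ has $\|K\|_F^2\le n^2/D$. Apply Lemma 7, choosing first $\beta$ and then $\varepsilon_0$ small in terms of $\alpha$, and recall that $\chi(\bar G)=(1+o(1))n/\omega$.

*Upper bound.* Take $K=K_\star$. Its $\ell=(1+o(1))\chi(\bar G)$ parts have independent standard normal utilities. Let $d=\lceil\log_2(4/\varepsilon)\rceil$. Sort $2^d-1$ fixed parts, and place every other part among these pivots by binary search. This uses at most $\ell d+O_\varepsilon(1)$ preferences.

Output any ranking that agrees with the resulting order. Two non-pivot parts fall in the same gap with probability $2/(2^d+1)\le\varepsilon/2$. Pairs inside a part form an $o(1)$ fraction of all pairs, and every other pair is ordered correctly. So $\mathbb E\,d_k\le\varepsilon$ for large $n$. Since $d\le\log_2(1/\varepsilon)+3$, the bound follows for small $\varepsilon_0$. ∎

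### C.3 Proof of Corollary 9

(a) Pairs inside a part are embedded at $0$. They do not affect the SVM solution and form an $o(1)$ fraction of all pairs. The vector in $\mathbb R^\ell$ that lists the ranks of the parts, in increasing order of utility, has zero hinge loss on every other pair. Its squared norm is at most $n^3$. With $C=n^3$, the optimal $w$ therefore has hinge loss at most $1/2$ on each observed pair between different parts, and classifies all of them correctly.

For a given ranking, consider the set of pairs between different parts that a vector $w$ misclassifies or ties. These sets are cut out by homogeneous halfspaces in $\mathbb R^\ell$, so they have VC dimension at most $\ell$. When $m/\ell\to\infty$, the $\varepsilon$-net theorem [3] says that, with probability tending to one, $m$ independent uniform pairs meet every such set whose measure exceeds any fixed positive constant. The same holds without replacement, since that sample can be coupled to contain the independent one.

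So $w$ misclassifies or ties an $o(1)$ fraction of the pairs in expectation. The win count of a node is a strictly increasing function of the coordinate of $w$ at its part. Hence $\mathbb E\,d_k=o(1)$.

(b) Random pairs are a special case of randomized adaptive queries. Apply Theorem 8 with $\alpha=1/2$, choosing $\varepsilon$ so small that $\frac12\chi(\bar G)\log_2(1/\varepsilon)>m$ w.h.p. ∎
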